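\documentclass[aps,prl,twocolumn,10pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\ab{{\overline{\alpha}}}

\begin{document}

\title{\large \bf Large-Mean Relative Entropy Minimizers Are Gaussian\\
for Priors With a Regular Tail: A Proof by Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Smerlak has stated that if a prior $q$ satisfies $-\ln\int_x^\infty q\sim Cx^\alpha$ with $\alpha>1$, then the distribution of mean $\mu$ closest to $q$ in relative entropy becomes Gaussian as $\mu\to\infty$. We show that this is false without a further assumption. We then give a short proof for priors $q\sim e^{-V}$ with $V''\sim C\alpha(\alpha-1)x^{\alpha-2}$, a condition which is also necessary for the densities to converge with the announced variance. The proof replaces Laplace's method by a dilation and a one-line convexity inequality. If the asymptotics of $\ln q$ can be differentiated to all orders, the same inequality gives the announced decay of every cumulant. If $q$ is moreover bounded, we obtain the announced rate in relative entropy, with its constant corrected.
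\end{abstract}
\maketitle

\section{Introduction}

The cost of revising a probability density $q$ into another density $p$ is measured by the relative entropy \cite{Kullback}
\begin{equation}
D(p\Vert q)\equiv\int p(x)\ln\frac{p(x)}{q(x)}\,dx .
\end{equation}
Jaynes' rule \cite{Jaynes} selects the cheapest revision compatible with the available data. When the only datum is the mean $\mu$, we call the selected density $p_\mu$, its variance $\sigma_\mu^2$, and its standardized form $g_\mu(y)\equiv\sigma_\mu p_\mu(\mu+\sigma_\mu y)$.

The main theorem of Smerlak \cite{Smerlak}, which grew out of work on natural selection \cite{SY}, concerns priors such that
\begin{equation}\label{tail}
-\ln\int_x^\infty q(z)\,dz\underset{x\to\infty}{\sim}Cx^\alpha,\qquad C>0,\ \alpha>1.
\end{equation}
It asserts that $g_\mu$ tends to the standard Gaussian density $\phi$ at an explicit rate, and that
\begin{equation}\label{variance}
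\sigma_\mu^2\underset{\mu\to\infty}{\sim}\frac{\mu^{2-\alpha}}{\alpha(\alpha-1)C}.
\end{equation}
The argument takes an asymptotic relation from Kasahara's theorem \cite{Kasahara} and differentiates it. This step is not valid, and we shall see that \emph{the statement is false under \eqref{tail} alone}. We therefore prove a corrected statement. It covers every prior obeying \eqref{tail} for which \eqref{variance} holds and $g_\mu\to\phi$ pointwise. The rates are proved under an additional smoothness assumption.

The corrected limit law is not new. The closest earlier work is that of Balkema, Kl\"uppelberg and Resnick \cite{BKR93}, who proved asymptotic normality for a wider class of thin tails, and later determined the domain of attraction \cite{BKR03}. Converse results are due to Feigin and Yashchin \cite{FY} and to Balkema, Kl\"uppelberg and Stadtm\"uller \cite{BKS}. Asmussen \textit{et al.}\ \cite{AHLT} give a simplified treatment of Weibull-like tails. Biret, Broniatowski and Cao \cite{BBC} obtain the leading behavior of the central moments through a sequence of nine lemmas. The direct proofs known to us are forms of Laplace's method: one expands the integrand at its peak, bounds it away from the peak, and evaluates a Gaussian integral. Cumulants beyond the third need further terms of the expansion, because the leading terms of the moments cancel.

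Here we never evaluate the Laplace integral. We only compare it with itself at nearby values of the parameter, using one elementary inequality. This gives the limit law, and for smooth tails it gives all the cumulants at once, with no cancellation to track. No Tauberian theorem is used.

\section{Main result}

Let $q$ satisfy \eqref{tail}, and put $\chi(\lambda)\equiv\int e^{\lambda x}q(x)\,dx$ and $\psi\equiv\ln\chi$ for $\lambda>0$. The function $\psi'$ increases to infinity, so each large $\mu$ equals $\psi'(\lambda)$ for a unique $\lambda$, and $\lambda\to\infty$ with $\mu$. The minimizer is
\begin{equation}\label{tilt}
p_\mu(x)=e^{\lambda x-\psi(\lambda)}q(x),
\end{equation}
because $D(p\Vert q)=D(p\Vert p_\mu)+\lambda\mu-\psi(\lambda)$ for every $p$ of mean $\mu$. The $j$-th cumulant of $p_\mu$ is $\psi^{(j)}(\lambda)$. We write $\ab\equiv\alpha/(\alpha-1)$ and $(x)_j\equiv x(x-1)\cdots(x-j+1)$.

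To see that \eqref{tail} is not enough, take
\begin{equation}\label{counter}
q(x)=\phi(x)\left(1+\tfrac12\sin x\right).
\end{equation}
This smooth, non-Gaussian density satisfies \eqref{tail} with $\alpha=2$ and $C=1/2$. At $\lambda=2\pi n$, Eq.~\eqref{tilt} gives $p_\mu(x)=q(x-2\pi n)$. Along this sequence $g_\mu$ is one fixed non-Gaussian density, and $\sigma_\mu^2=1-1/(4e)$ contradicts \eqref{variance}.

The right hypothesis concerns the curvature of the tail: for some $C^2$ function $V$, as $x\to\infty$,
\begin{equation}\label{regular}
q(x)\sim e^{-V(x)},\qquad V''(x)\sim C\alpha(\alpha-1)x^{\alpha-2}.
\end{equation}
It implies \eqref{tail} by integration.

\medskip
\noindent\textbf{Theorem 1.} \textit{Under \eqref{regular}, as $\mu\to\infty$, we have $\lambda\sim\alpha C\mu^{\alpha-1}$, the variance obeys \eqref{variance}, and $g_\mu\to\phi$ locally uniformly, in total variation and with all moments. Conversely, \eqref{tail}, \eqref{variance} and $g_\mu(0)\to\phi(0)$ together imply \eqref{regular}.}
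\medskip

For the proof we may assume that $V$ is $C^2$ on $[0,\infty)$ with $V''>0$: continue $V''$ to the left of some large point as a positive function, and integrate twice. For large $\lambda$ the equation $V'(m)=\lambda$ has a unique root $m\sim(\lambda/\alpha C)^{\ab-1}$. The Legendre transform $W(\lambda)\equiv\lambda m-V(m)$ satisfies $W'=m$ and $W''=1/V''(m)\equiv s^2$. The dilation $x=mu$ gives the exact formula
\begin{equation}\label{exact}
\chi_0(\lambda)\equiv\int_0^\infty e^{\lambda x-V(x)}dx=e^{W(\lambda)}\,mZ(m),
\end{equation}
where $Z(m)\equiv\int_0^\infty e^{-B_m(u)}du$ and
\begin{align}
B_m(u)&\equiv V(mu)-V(m)-\lambda m(u-1)\nonumber\\
&=\int_1^u(u-z)\,m^2V''(mz)\,dz.\label{B}
\end{align}
Moreover $\chi\sim\chi_0$. Indeed, for fixed $a$ the region $x<a$ contributes $O(e^{\lambda a})$ to each integral, while each is at least a constant times $e^{\lambda(a+1)}$. On $x\geq a$ the ratio of the integrands is as close to $1$ as we wish if $a$ is large.

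The function $B_m$ is convex and vanishes at $u=1$, so $B_m(1-c+cu)\leq cB_m(u)$ for $0<c\leq1$. Exponentiating and integrating, we get the inequality on which the proof rests:
\begin{equation}\label{key}
\int_0^\infty e^{-cB_m(u)}\,du\leq\frac{Z(m)}{c}.
\end{equation}

Let $\lambda\to\infty$ and $\tilde\lambda/\lambda\to1$, so that the corresponding roots satisfy $\tilde m/m\to1$. Since $V''$ is positive and continuous on $[0,\infty)$ and asymptotic to a power, $\ln V''$ is a uniformly continuous function of $\ln x$. Hence $V''(\tilde mz)/V''(mz)\to1$ \emph{uniformly in} $z>0$. By \eqref{B}, for any $c<1$ we eventually have $B_{\tilde m}\geq cB_m$ and $B_m\geq cB_{\tilde m}$ everywhere, and then \eqref{key} gives $c\leq Z(\tilde m)/Z(m)\leq1/c$. The unknown factor in \eqref{exact} therefore cancels:
\begin{equation}
\psi(\tilde\lambda)-\psi(\lambda)=W(\tilde\lambda)-W(\lambda)+o(1).
\end{equation}
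Since $\lambda s$ is of order $m^{\alpha/2}$, we may take $\tilde\lambda=\lambda+t/s$ for any fixed real $t$. Between $\lambda$ and $\tilde\lambda$ we have $W''\sim s^2$, so Taylor's formula gives
\begin{equation}\label{mgf}
\psi(\lambda+t/s)-\psi(\lambda)-tm/s\longrightarrow t^2/2 .
\end{equation}
The left side is the cumulant-generating function of $(x-m)/s$ under $p_\mu$. Pointwise convergence of such functions on the real line implies convergence in law and of all moments \cite{Curtiss}. Thus $\mu=m+o(s)$ and $\sigma_\mu\sim s$, and $g_\mu\to\phi$ in law and with all moments. As $s=o(m)$, the formulas for $\lambda$ and $\sigma_\mu^2$ follow.\footnote{So far we have used only $\chi\sim\chi_0$. After an integration by parts, this follows in the same way from $\int_x^\infty q\sim\int_x^\infty e^{-V}$, a condition which makes sense for priors without a density.}

The densities converge too. For bounded $y$ and $x=\mu+\sigma_\mu y$, Eq.~\eqref{B} gives $B_m(x/m)=y^2/2+o(1)$. Hence $g_\mu=c_\mu\phi\,[1+o(1)]$ locally uniformly, for some constants $c_\mu$. Convergence in law forces $c_\mu\to1$, and Scheff\'e's lemma gives convergence in total variation.

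The converse is the saddlepoint identity, used as in \cite{FY,BKS}. The function $I(\mu)\equiv\lambda\mu-\psi(\lambda)$ has $I''(\mu)=\sigma_\mu^{-2}$, and \eqref{tilt} at $x=\mu$ reads $q(\mu)=e^{-I(\mu)}g_\mu(0)/\sigma_\mu$. So $q\sim e^{-V}$ with $V(x)=I(x)+(1-\alpha/2)\ln x+\textrm{const}$, and $V''=I''+O(x^{-2})$ is as required in \eqref{regular}. This proves Theorem~1.

We turn to the rates. For these we assume that $V=-\ln q$ is smooth for large $x$, with
\begin{equation}\label{smooth}
V^{(j)}(x)=[C(\alpha)_j+o(1)]\,x^{\alpha-j}\quad\textrm{for all }j\geq2.
\end{equation}

\medskip
\noindent\textbf{Theorem 2.} \textit{Under \eqref{smooth}, the cumulants of $g_\mu$ of order $j\geq3$ satisfy}
\begin{equation}\label{cumulants}
\kappa_\mu^{(j)}=\Bigg[\frac{(\ab)_j}{(\ab)_2^{j/2}}+o(1)\Bigg]\big[(\alpha-1)C\mu^\alpha\big]^{1-j/2}.
\end{equation}
\textit{With $\epsilon\equiv\sigma_\mu/\mu$, we have locally uniformly}
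\begin{equation}\label{edgeworth}
g_\mu(y)-\phi(y)=\frac{2-\alpha}{6}\,\epsilon\,(y^3-3y)\phi(y)+o(\epsilon).
\end{equation}
\textit{If in addition $q$ is bounded, then}\footnote{Eq.~(14) of \cite{Smerlak} has $6$ in place of $12$, because a factor $1/2$ is missing from Eq.~(12) there. Some condition on $q$ away from its right tail is needed for $D(g_\mu\Vert\phi)$ to be finite.}
\begin{equation}\label{entropy}
D(g_\mu\Vert\phi)=\left[\frac{(2-\alpha)^2}{12\,C\alpha(\alpha-1)}+o(1)\right]\mu^{-\alpha}.
\end{equation}
\smallskip

To prove this, continue $V$ smoothly to $[0,\infty)$ with $V''>0$, keeping $q=e^{-V}$ on some half-line $[a,\infty)$. Each ratio $x^iV^{(i+2)}(x)/V''(x)$ is then bounded on $[0,\infty)$. Apply $\theta\equiv m\,\partial/\partial m$ repeatedly to the integral in \eqref{B}, at fixed $u$. With constants depending only on $k$ and $V$, we find $|\theta^kB_m|\leq KB_m$, and so
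\begin{equation}
|\theta^ke^{-B_m}|\leq K'(1+B_m)^ke^{-B_m}\leq K''e^{-B_m/2}.
\end{equation}
Since $B_{\tilde m}\geq B_m/2$ for $\tilde m$ near $m$, we may differentiate $Z$ under the integral sign. Inequality \eqref{key} with $c=1/2$ gives $|\theta^kZ|\leq2K''Z$. For $k\geq1$, the $k$-th derivative of $\ln[mZ(m)]$ with respect to $m$ is therefore $O(m^{-k})$.

By \eqref{smooth}, the derivatives of $u\mapsto V'(mu)/\lambda$ at $u=1$ tend to those of $u^{\alpha-1}$. The derivatives of the inverse functions at $1$ then converge as well, which says that
\begin{equation}\label{inverse}
m^{(k)}(\lambda)=[(\ab-1)_k+o(1)]\,m\lambda^{-k}.
\end{equation}
Applying the chain rule to \eqref{exact}, we get $(\ln\chi_0)^{(j)}=W^{(j)}+O(\lambda^{-j})$ for $j\geq1$. Every derivative of $\chi-\chi_0$ is $O(e^{\lambda a})$, and every derivative of $1/\chi_0$ is $O(\lambda^Ne^{-\lambda(a+1)})$ for some $N$. So $\ln(\chi/\chi_0)$ and its derivatives are exponentially small, and
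\begin{equation}\label{derivatives}
\psi^{(j)}(\lambda)=W^{(j)}(\lambda)+O(\lambda^{-j}),\qquad j\geq1.
\end{equation}
By \eqref{inverse} and $W'=m$, the right side equals $[(\ab)_j+o(1)](\lambda m/\ab)\lambda^{-j}$. This is the relation taken for granted in Eq.~(9) of \cite{Smerlak}. Since $\lambda m/\ab\sim(\alpha-1)C\mu^\alpha$, dividing by $\psi''(\lambda)^{j/2}$ gives \eqref{cumulants}.

For the other two claims, consider $\ell\equiv\ln(g_\mu/\phi)$ on the interval $J\equiv\{|y|\leq\epsilon^{-1/4}\}$. Both $\lambda m$ and $\lambda^2s^2$ are of order $\epsilon^{-2}$, so \eqref{derivatives} shows that $\mu/m$ and $\sigma_\mu/s$ are $1+O(\epsilon^2)$. Consequently
\begin{align*}
\ell'(0)&=\sigma_\mu[V'(m)-V'(\mu)]=O(\epsilon),\\
\ell''(0)&=1-\sigma_\mu^2V''(\mu)=O(\epsilon^2),\\
\ell'''(y)&=-\sigma_\mu^3V'''(\mu+\sigma_\mu y)=(2-\alpha)\epsilon+o(\epsilon),
\end{align*}
the last uniformly on $J$. Also $\ell(0)\to0$ by Theorem~1. Hence $\ell\to0$ uniformly on $J$, and there
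\begin{equation}\label{taylor}
\ell=P+h+o(\epsilon)|y|^3,\quad h\equiv\frac{2-\alpha}{6}\,\epsilon\,(y^3-3y),
\end{equation}
with $P$ a polynomial of degree at most two.

Standardization forces $P$ to be negligible. We have $\int(g_\mu-\phi)P=0$ and $\int\phi hP=0$. On $J$, $g_\mu-\phi=\phi\ell\,[1+o(1)]$. Outside $J$, any fixed power of $|y|$ has integral $o(\epsilon^2)$ against $g_\mu+\phi$, because each moment of $g_\mu$ stays bounded. Writing $\Vert\cdot\Vert$ for the norm of $L^2(\phi)$ and using $|P|\leq K\Vert P\Vert(1+y^2)$, we obtain
\[
0=\int(g_\mu-\phi)P=\Vert P\Vert^2+o(1)\,\Vert P\Vert\,(\Vert P\Vert+\epsilon).
\]
Thus $\Vert P\Vert=o(\epsilon)$, and \eqref{taylor} gives \eqref{edgeworth}.

Finally, $D(g_\mu\Vert\phi)$ is the integral of the nonnegative function $g_\mu\ell-g_\mu+\phi$. On $J$ this function equals $\frac12\phi\ell^2[1+o(1)]$, so $J$ contributes
\[
\tfrac12\Vert h\Vert^2+o(\epsilon^2)=\tfrac1{12}(2-\alpha)^2\epsilon^2+o(\epsilon^2).
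\]
If $q$ is bounded, the maximum of $p_\mu$ is at $m$ for large $\lambda$, so $g_\mu$ is uniformly bounded by Theorem~1. The integrand is then at most $K(1+y^2)g_\mu+\phi$, and the complement of $J$ contributes $o(\epsilon^2)$. With \eqref{variance} this gives \eqref{entropy} and proves Theorem~2.

Two remarks explain how our hypotheses relate to \eqref{tail}. First, among smooth tails they exclude only oscillation. Suppose that $V=-\ln q$ is smooth for large $x$ and that each $x^{j-\alpha}V^{(j)}(x)$, $j\geq0$, has a limit $L_j\in[-\infty,\infty]$. Then \eqref{tail} forces $L_0=C$, and integrating $V^{(j+1)}$ from $x$ to $2x$ gives $L_{j+1}=(\alpha-j)L_j$. Hence \eqref{smooth} holds. These limits exist whenever the tail of $q$ is a finite real expression in algebraic functions, $\exp$ and $\ln$, since such expressions are eventually monotone and closed under differentiation \cite{Hardy}. For these priors \eqref{tail} does suffice.

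Second, counterexamples exist for every $\alpha>1$ and $C>0$. Apply Theorem~1 to $q\propto e^{-C|x|^\alpha}$, and then multiply this prior by the bounded factor $2+\sin|x|^{\alpha/2}$, which preserves \eqref{tail}. We have $|\mu+\sigma_\mu y|^{\alpha/2}=\mu^{\alpha/2}+by+o(1)$ for a constant $b>0$. Along $\mu^{\alpha/2}\in2\pi\mathbb{N}$, the new tilted law of $y$ therefore converges, with its moments, to the non-Gaussian density $\phi(y)(1+\frac12\sin by)$.

\section{Representation as dilation}

The proof has a thermodynamic reading. For a pure power $V=Cx^\alpha$, Eq.~\eqref{B} gives $B_m=m^\alpha B_1$. In the coordinate $u=x/m$, raising the mean is thus the same as cooling a particle in a fixed convex well. Inequality \eqref{key} is a one-sided form of equipartition: its derivative at $c=1$ says that the mean of $B_m$ is at most $1$. So $\ln Z$ changes by a bounded amount when $m$ doubles, whereas $W$ changes by an amount of order $m^\alpha$. This is why $W$ controls the cumulants.

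In Ref.~\cite{Smerlak} the dependence of the standardized density on $\lambda$ is described by a transport equation, and a Lyapunov function for it is asked for. For the prior \eqref{counter}, the standardized density is $2\pi$-periodic in $\lambda$. No functional of that density can therefore decrease strictly along all the non-Gaussian trajectories allowed by \eqref{tail}.

\section{Applications}

\subsection{A particle under a strong force}

At temperature $T$, a particle in a potential $V_0$ pulled by a force $F$ has equilibrium density \eqref{tilt}, with $q\propto e^{-V_0/T}$ and $\lambda=F/T$. Both theorems apply to every confining polynomial $V_0$. For the double well $V_0=x^4-x^2$ simulated in \cite{Smerlak}, they give $\mu\sim(F/4)^{1/3}$ and
\begin{equation}
\sigma_\mu^2\sim\frac{T}{12\mu^2},\qquad D(g_\mu\Vert\phi)\sim\frac{T}{36\mu^4}.
\end{equation}
Smoothness and confinement alone do not ensure a Gaussian limit, since \eqref{counter} describes a harmonic trap with a periodic ripple.

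\subsection{Fitness distributions}

If individuals of fitness $x$ multiply at rate $x$, an initial fitness density $q$ evolves into \eqref{tilt} with $\lambda$ equal to the time $t$. The standardized density $g_t$ has the same first two moments as $\phi$, so its entropy deficit $S(\phi)-S(g_t)$ equals $D(g_t\Vert\phi)$. For bounded $q$ satisfying \eqref{smooth}, this deficit is
\begin{equation}
\left[\frac{(2-\alpha)^2(\alpha C)^{1/(\alpha-1)}}{12(\alpha-1)}+o(1)\right]t^{-\ab}.
\end{equation}
This is Eq.~(21) of \cite{Smerlak} with a factor $1/12$ restored. The estimate does not by itself show that $S(g_t)$ is eventually monotone, and we make no such claim.

\section{Conclusion}

The logarithmic size of the tail of a prior does not determine the shape of its large-mean minimizers. The curvature condition \eqref{regular} does, and it is exactly what is needed for Gaussian convergence of the densities with variance \eqref{variance}. The limit law, and under \eqref{smooth} the decay of all cumulants, follow from the identity \eqref{exact} and the inequality \eqref{key}. We do not claim that \eqref{smooth} is necessary for the rates.

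The ingredients are classical. Scaling inequalities such as \eqref{key} are standard for log-concave functions (see \cite{FMW} for refinements and references). The step \eqref{mgf} follows an argument of \cite{FY}, and \eqref{smooth} and \eqref{inverse} belong to the theory of smooth variation \cite{BGT}. Our contribution is to combine them so that Laplace's method is no longer needed.

\end{document}
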